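# DEPTH-AWARE INVARIANTS FOR ATTENTION: A COMPLETENESS THEOREM FOR ALL REALIZATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent completeness theorem shows that five invariants determine, up to polylogarithmic factors, what attention and state-space architectures pay for four tasks. Its lower bounds cover restricted models: polynomial attention must retrieve within one layer, hard attention must be exact, and recurrences may not be stacked. We prove a completeness theorem with none of these restrictions, on an infinite family of tasks that contains the four. This requires new invariants, and two sharp bounds supply them. First, on recall over $N$ keys, $L$ layers of degree-$p$ attention need the same width as one layer of degree $p^L$, up to a factor depending only on $p$. The optimal cost for every $p\ge2$ is therefore $\Theta(\log N)$, against $\Theta(N^{2/p})$ in the restricted setting. Second, hard attention averages $n$ values to fixed error at optimal cost $\Theta(\log\log n)$, against $\Theta(\log n)$ for exact averaging. These bounds answer two questions left open with the earlier theorem. We also refute its conjectured extension to all tasks.

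## 1 INTRODUCTION

Anonymous (2027), which we call the source paper, explains cost gaps between sequence architectures through five invariants. Its tasks are associative recall $\mathrm{AR}_N$, indexing $\mathrm{Index}_n$, averaging $\mathrm{Avg}_n$ and counting $\mathrm{Count}_n$.

Three of its lower bounds make assumptions about how the model works. The kernel-rank bound needs a *layered* realization, in which one layer retrieves from a fixed token-wise embedding. The piecewise-degree bound needs zero error. The state bound needs a single recurrence. The source paper asks whether depth can replace kernel rank (Remark D.13), and whether hard attention can approximate an average at depth $o(\log n)$ (Remark D.14).

Both answers are yes, so that theorem becomes false when its restrictions are deleted. We prove an unrestricted theorem using the following invariants. Here $d$ is the width, $L$ the depth, $H$ the head count and $d_h$ the state dimension.

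- **Query rank (QRank)** counts the linear measurements of the values that a model can be sensitive to, over all queries, once the keys are fixed. For degree-$p$ attention it is $\binom{d-1+p^L}{p^L}$. It replaces both kernel rank and state dimension.
- **Oblivious rank (ORank)** is the same count when the keys vary too. It separates linear from selective recurrences.
- **Fixing number (Fix)** counts the two-valued inputs that must be set to freeze the output. It replaces piecewise degree and works at positive error.
- **Boundedness (Bound)** and **symmetry (Sym)** are kept from the source paper.

### 1.1 Our Results

We write $\mathcal I(A;C,L)$ for the best value of an invariant that an architecture $A$ reaches at cost at most $C$ and depth at most $L$, where $L=\infty$ is allowed. We write $\mathcal I_\epsilon(T)$ for the amount that a task $T$ demands at error $\epsilon$. A *keyed sum* asks for a scaled sum of all values whose key equals the query (Definition 2.1). Recall and indexing are the keyed sums in which each key occurs once.

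**Theorem 1.1 (Completeness for all realizations).** *Let $A$ be a row of Table 1, under the conventions of Section 2.*

*(i) Soundness. Let $T$ be any task and let $\epsilon\ge0$. If any model of $A$ of cost at most $C$ and depth at most $L$ realizes $T$ to error $\epsilon$, then $\mathcal I(A;C,L)\ge\mathcal I_\epsilon(T)$ for all five invariants.*

*(ii) Sufficiency. Let $T$ be $\mathrm{Avg}_n$, $\mathrm{Count}_n$ or any keyed sum of $n$ values, and let $e^{-\mathrm{polylog}(n)}\le\epsilon<1/2$. If the five inequalities hold, then $A$ realizes $T$ to error $\epsilon$ at cost $O(C\log^3n)$. On recall and indexing, the depth is at most $L$. On the polynomial and recurrent rows, for all these tasks, the realization is exact, has cost $O(C)$ and has depth at most $L$.*

*(iii) Witness. Let $T$ and $\epsilon$ be as in (ii). Suppose that a row $A_1$ realizes $T$ at cost $C$, and that a row $A_2$ cannot do so within the cost bound of (ii). Then some invariant satisfies*
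$$\mathcal I(A_2;C,\infty)<\mathcal I_\epsilon(T)\le\mathcal I(A_1;C,\infty).$$
*On recall and indexing, the same holds under every common depth budget.*

Constants may depend on the degree $p$. Section B derives optimal costs up to constant factors wherever the three restrictions applied. In particular, recall needs width $\Theta(N^{1/p^L})$ at every fixed depth $L$, and linear attention ($p=1$) needs width $N$ at every depth. Section B also disproves Conjecture D.16 of the source paper.

### 1.2 Our Techniques

A polynomial layer applies one polynomial map to every token, and the coefficients of this map are sums over the sequence. If the values are orthogonal to all polynomials of degree at most $p^L$ in the embedded keys, none of these sums changes. This gives the lower bound. The matching construction sends information about the query to every position and evaluates an equality test of degree at most $p^L$ there.

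For hard attention, we fix a few inputs per layer so that every head has few possible winners. The construction first uses an expander to give most positions a good estimate of the mean. A min/max circuit with linearly many wires then removes the bad estimates at a doubly exponential rate. Each position simulates one wire, so the width stays constant.

### 1.3 Other Related Work

Kozachinskiy, Opazo and Urrutia (2026) solve indexing with two constant-size linear-attention layers that have ReLU sublayers. Their first layer broadcasts the query, and we use that idea. The source model has no such sublayers, and we determine the resulting depth–width tradeoff. They also prove constant-depth lower bounds for causal layers, including recurrences.

Exponential growth of degree with depth is used by Levine et al. (2020) for separation rank, and by Arora et al. (2024) for gated convolutions. Vladymyrov et al. (2024) observe that deep linear attention acts linearly on each token, with input-dependent coefficients. Lemma A.1 combines the degree-$p$ form of this observation with the null-vector argument of the source paper.

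Hahn (2020) introduced restriction arguments for hard attention. Barceló et al. (2024) deduced that constant depth cannot compute approximate majority. Our fixing number is a form of the everywhere sensitivity of Vishkin and Wigderson (1985). Chaudhuri (1993) used that measure to prove doubly logarithmic lower bounds for approximation on parallel random-access machines. Lemma A.4 adapts his method of deterministic restrictions to attention; see also Chaudhuri and Radhakrishnan (1996).

Doubly logarithmic parallel algorithms are known for selection (Ajtai et al., 1989) and approximate sums (Goldberg & Zwick, 1995). Those models permit general local computation, whereas ours has only attention layers of constant width. Error reduction by alternating gates is a classical idea (Valiant, 1984).

## 2 PRELIMINARIES

### 2.1 The Models

We use the models of the source paper and also allow stacked recurrences. A model has a token-wise embedding into $\mathbb R^d$, then $L$ layers, then a readout at the last position. An attention layer with $H\le d$ heads computes
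$$x_i\leftarrow x_i+\sum_{h=1}^H O_h\sum_j a^h_{ij}W_V^hx_j,$$
where the residual term $x_i$ is optional.

Softmax, sigmoid, hard and average-hard attention obtain $a_{ij}$ from the scores $\langle W_Qx_i,W_Kx_j\rangle$. Sigmoid weights are unnormalized. Hard attention breaks ties by a fixed order on the positions, which may depend on $i$ (see Remark D.1). Polynomial attention has $a_{ij}=\langle\phi(W_Qx_i),\phi(W_Kx_j)\rangle$, where the feature map $\phi$ has degree at most $p$ and is a parameter of the head. Attention is bidirectional except in the causal softmax row. The embedding may read the position except in the NoPE row.

A recurrent layer computes $h_t=R_th_{t-1}+E_tx_t\in\mathbb R^{d_h}$ from $h_0=0$, and passes $x_t+Oh_t$ to the next layer. In a *linear* state-space model (SSM), $R_t$ and $E_t$ are constant. In a *selective* one they may depend on $t$ and on the discrete content of token $t$. The readout sees the state and the input of the last layer.

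### 2.2 Realization and Cost

A model realizes a task to error $\epsilon$ if its output is within $\epsilon$ of the target on every input. Parameters may depend on the length. The cost is $L(d^2+d_h^2)$, with $d_h=0$ for attention.

We keep the norm convention of the source paper. Parameter matrices have norm at most $c$, and embedded tokens have norm at most $P$. The magnitude of the output is at most $P$ plus $c$ times the largest coordinate that the readout sees. Here $c$ is a large absolute constant and $P$ is polylogarithmic, with $P\ge c\log(n/\epsilon)$ in part (ii). Our constructions use linear readouts or ReLU readouts of width $O(d)$.

### 2.3 Tasks

A task has $n\ge2$ values, one at each of the positions $1,\dots,n$, each ranging over a closed interval. Tokens may also carry discrete data. The task $\mathrm{Avg}_n$ is the mean of $v\in[-1,1]^n$, and $\mathrm{Count}_n$ is the sum of $v\in[0,1]^n$.

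A *query task* $T(K,v,q)$ has keys $K=(k_1,\dots,k_n)$, values $v\in[-1,1]^n$, and a query $q$ at position $n+1$. As in the source paper, it uses the *split embedding*. Token $j\le n$ is $u_j+v_jw$, where $u_j$ depends only on the key and position, and all query and key matrices annihilate the fixed vector $w$.

**Definition 2.1 (Keyed sums).** Let $n=Ng$ and $1/g\le\alpha\le1$. Each key in $[N]$ occurs $g$ times, and the target is
$$\alpha\sum_{j:\,k_j=q}v_j .$$
In the *content* version, the keys are written in the tokens and may appear in any order. In the *positional* version, $k_j\equiv j\pmod N$ and the keys are not written.

At $g=1$ the two versions are $\mathrm{AR}_N$ and $\mathrm{Index}_N$. In general, $\alpha=1/g$ asks for the mean of a group and $\alpha=1$ for its sum.

## 3 THE FIVE STRUCTURAL INVARIANTS

**Definition 3.1 (Architecture side).** Table 1 gives the invariants at each setting $(d,L,H,d_h)$. The profile $\mathcal I(A;C,L)$ is their supremum over the settings within the two budgets. We consider only budgets that admit a setting.

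*Table 1. Here $\theta=\frac12(3H)^{-2L}$, $\Gamma=c(1+Hc^2)^LP+P$ and $\rho=\min\{Ld_h,\,d+d_h\}$. The group $S$ consists of all permutations of the positions before the last.*

| Row | QRank | ORank | Fix | Bound | Sym |
|---|---|---|---|---|---|
| Softmax, causal softmax, average-hard | $\infty$ | $\infty$ | $\infty$ | $\Gamma$ | $\{e\}$ |
| NoPE softmax | $\infty$ | $\infty$ | $\infty$ | $\Gamma$ | $S$ |
| Hard | $\infty$ | $\infty$ | $9(n+1)^{1-\theta}$ | $\Gamma$ | $\{e\}$ |
| Sigmoid | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\{e\}$ |
| Polynomial, degree $p$ | $\binom{d-1+p^L}{p^L}$ | $\infty$ | $\infty$ | $\infty$ | $\{e\}$ |
| Selective SSM | $Ld_h$ | $\infty$ | $\infty$ | $\infty$ | $\{e\}$ |
| Linear SSM | $\rho$ | $\rho$ | $\infty$ | $\infty$ | $\{e\}$ |

**Definition 3.2 (Task side).** For a query task, call a subspace $U\subseteq\mathbb R^n$ *flat for $(K,q)$* if $T(K,\cdot,q)$ varies by at most $2\epsilon$ on $U\cap[-1,1]^n$.

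- $\mathrm{QRank}_\epsilon(T)$ is the maximum over $K$ of the least codimension of a subspace that is flat for $(K,q)$ for every $q$.
- $\mathrm{ORank}_\epsilon(T)$ is the least codimension of a subspace that is flat for every pair $(K,q)$. Both ranks are $0$ for tasks without a query.
- For $\mathrm{Fix}_\epsilon(T)$, fix the discrete data and restrict each value to the endpoints of its interval. Take the least number of values that can be set so that the target varies by at most $2\epsilon$ over the rest. Then maximize over the discrete data.
- $\mathrm{Bound}_\epsilon(T)=\sup|T|-\epsilon$.
- $\mathrm{Sym}_\epsilon(T)$ is the set of $\pi\in S$ such that $|T(\pi x)-T(x)|\le2\epsilon$ whenever $x$ and $\pi x$ are inputs.

On the symmetry axis, the inequality of Theorem 1.1 means $\mathrm{Sym}(A)\subseteq\mathrm{Sym}_\epsilon(T)$, and the strict reverse inequality means that this inclusion fails.

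## 4 THE COMPLETENESS THEOREM

Following the source paper, we call each of the five inequalities a *gate*. Theorem 1.1 says that every realization clears all five gates. On the tasks of part (ii), the least budget that clears them is therefore the optimal cost, up to a factor $O(\log^3n)$. Section A states the ingredients and Section C gives the proofs.

The original invariants do not support such a theorem.

**Corollary 4.1.** *Part (i) of Theorem 1.1 of the source paper becomes false if any one of its three restrictions is deleted.*

Proof in Section C. The case of stacked recurrences was already noted in Remark D.17 of that paper.

## A THE MACHINERY OF THE PROOF

All statements in this section are proved in Section C.

### A.1 Polynomial Attention at Every Depth

**Lemma A.1 (Moment bound).** *Fix a polynomial model of degree $p$, width $d$, depth $L$ and any head count on a query task. For every $K$ there is a subspace $U$ of codimension at most $\binom{d-1+p^L}{p^L}$ such that, for each $q$, the output is constant on $U\cap[-1,1]^n$.*

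For the constructions, write a token as $(v,x)$. Here $v$ is the value coordinate, which is $0$ at the query, and $x\in\mathbb R^s$ has one coordinate equal to $1$.

**Lemma A.2 (Two kinds of layer).** *At width $2s+1$, one head of degree $p$ that respects the split embedding can perform either operation below.*

*(a) Add $\sum_j\kappa(x_i,x_j)V(v_j,x_j)$ to each token $i$. Here $\kappa$ is any polynomial of degree at most $p$ in each argument, and $V$ is any linear map of norm at most $1$.*

*(b) On a keyed sum, replace $s'\le N$ coordinates of every $x_i$ by prescribed polynomials of degree at most $p$ in $x_i$. This uses $s'$ other coordinates of $x$ as fixed tags.*

Let $\delta(D,N)$ be the least $\delta$ with $\binom{\delta+D}{D}\ge N$.

**Proposition A.3 (Matching construction).** *For all $p,L\ge1$ and $N\ge2$, every keyed sum with $N$ keys is realized exactly by a single-head polynomial model of degree $p$, depth at most $L$ and width $O_p(\delta(p^L,N))$.*

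### A.2 Hard Attention at Positive Error

**Lemma A.4 (Fixing bound).** *Fix a hard attention model of depth $L$ with $H$ heads and any width. Fix the discrete data, and allow two choices for each value. Then the output can be made constant by setting at most $9(n+1)^{1-\theta}$ values, where $\theta=\frac12(3H)^{-2L}$.*

**Lemma A.5 (Removing outliers).** *Let $m\ge4$ be a power of two. There is a circuit of min and max gates with $m$ inputs, at most $22\cdot2^{120}m$ wires and depth $O(\log\log m)$ that has the following property. For every interval $I$, if at most $2^{-120}m$ inputs lie outside $I$, then the output lies in $I$.*

**Proposition A.6 (Approximate averaging).** *For all large $n$ and all $0<\epsilon<1/2$, single-head hard attention realizes $\mathrm{Avg}_n$ to error $\epsilon$ at constant width and depth $O(\log\log n+\log(1/\epsilon))$.*

### A.3 Three Further Ingredients

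**Lemma A.7 (Stacked recurrences).** *Lemma A.1 holds for selective SSMs with codimension at most $Ld_h$. It holds for linear SSMs with codimension at most $\min\{Ld_h,d+d_h\}$, and with $U$ independent of $K$.*

**Lemma A.8 (Profiles of keyed sums).** *A keyed sum has $\mathrm{QRank}_\epsilon=N$ for every $\epsilon<1$. If $N\ge2$ and $\epsilon<1/2$, then the content version has $\mathrm{ORank}_\epsilon>n/4$, and the positional version has $\mathrm{Sym}_\epsilon\ne S$.*

**Lemma A.9 (The remaining constructions).** *Let $T$ be a keyed sum and let $\epsilon$ be as in Theorem 1.1(ii).*

*(a) The softmax, causal softmax, sigmoid, average-hard and hard rows realize $T$ to error $\epsilon$ at cost $O(\log^3n)$, with depth $1$ if $g=1$. So does NoPE softmax, for the content version or for $N=1$.*

*(b) A selective SSM of constant width realizes $T$ exactly whenever $Ld_h\ge N$.*

*(c) A one-layer linear SSM realizes $T$ exactly at cost $O(n^2)$. Cost $O(N^2)$ suffices for the positional version or for $N=1$.*

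## B CONSEQUENCES

Table 2 compares the restricted costs of the source paper with the optimal costs over all models. The statements after it are proved in Section C.

*Table 2. Costs at a fixed error $0<\epsilon<1/2$. The entries for recall also hold for indexing.*

| Row and task | Source paper | All realizations |
|---|---|---|
| Polynomial, $p=1$, $\mathrm{AR}_N$ | $N^2$, layered | $\Theta(N^2)$ |
| Polynomial, $p\ge2$, $\mathrm{AR}_N$ | $N^{2/p}$, layered | $\Theta(\log N)$ |
| Hard, $\mathrm{Avg}_n$ | $\log n$, exact | $\Theta(\log\log n)$ |
| Selective SSM, $\mathrm{AR}_N$ | $N^2$, one layer | $\Theta(N)$ |
| Linear SSM, $\mathrm{AR}_N$ | $N^2\log^2N$, one layer | $\Theta(N^2)$ |

**Corollary B.1 (Depth exponentiates the degree).** *Let $0\le\epsilon<1$ and $N\ge2$. On a keyed sum with $N$ keys, the least width of degree-$p$ attention of depth at most $L$ lies between $\delta(p^L,N)+1$ and $O_p(\delta(p^L,N))$. At fixed $L$ it is $\Theta(N^{1/p^L})$. The least cost over all depths is $\Theta(N^2)$ for $p=1$ and $\Theta(\log N)$ for $p\ge2$.*

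Thus the degree hierarchy is strict at every fixed depth. With depth free, all degrees above one have the same cost up to constants.

**Corollary B.2 (Averaging).** *For $1/\mathrm{polylog}(n)\le\epsilon<1/2$, the least cost of hard attention on $\mathrm{Avg}_n$ is $\Theta(\log\log n)$. The least single-head depth is also $\Theta(\log\log n)$, even with unlimited width.*

**Corollary B.3 (Recurrences).** *Let $\epsilon<1/2$ and $N\ge2$. On a keyed sum, the selective SSM has least cost $\Theta(N)$. The linear SSM has least cost $\Theta(N^2)$ on the positional version and $\Theta(n^2)$ on the content version.*

Conjecture D.16 of the source paper asserts that its invariants witness every superpolylogarithmic cost gap, on any task, between its rows at equal depth and mask.

**Proposition B.4.** *That conjecture is false at depth one, for every $\epsilon\in(0,1/2)$, whether or not the embedding is required to be split.*

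## C PROOFS

**Proof of Lemma A.1.** If $w=0$, take $U=\mathbb R^n$. Otherwise write the embedded token $j$ as $z_j+(c_j+v_j)w$, with $z_j\in w^\perp$ and $v_{n+1}=0$. For $j\le n$, the vector $z_j$ is determined by $K$. Put
$$U=\Big\{v:\ \sum_{j\le n}v_jf(z_j)=0\text{ for every polynomial $f$ on $w^\perp$ of degree at most }p^L\Big\}.$$
These polynomials form a space of dimension $\binom{d-1+p^L}{p^L}$, which bounds the codimension. The subspace does not depend on $q$.

Fix $q$. We claim that for each $\ell\le L$ there are a polynomial map $F_\ell$ of degree at most $p^\ell$ and a number $\eta_\ell\in\{0,1\}$, both independent of $v$, such that
$$x_j^{(\ell)}=F_\ell(z_j)+\eta_\ell(c_j+v_j)w\qquad(j\le n+1,\ v\in U).$$
This holds at $\ell=0$. Suppose it holds at some $\ell<L$. Since $W_Qw=W_Kw=0$, a head of the next layer outputs $O\,M(v)\,\phi(W_QF_\ell(z_i))$ at position $i$, where
$$M(v)=\sum_{j\le n+1}W_Vx_j^{(\ell)}\phi(W_KF_\ell(z_j))^\top
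=M(0)+\eta_\ell W_Vw\sum_{j\le n}v_j\,\phi(W_KF_\ell(z_j))^\top .$$
Each coordinate of $\phi\circ W_K\circ F_\ell$ has degree at most $p^{\ell+1}\le p^L$, so the last sum vanishes on $U$. The head therefore outputs a fixed polynomial in $z_i$ of degree at most $p^{\ell+1}$. Adding the heads, and the residual term if present, proves the claim. At $\ell=L$ and $j=n+1$, the claim says that the readout receives the same vector for all $v\in U$. □

**Proof of Lemma A.2.** (a) Write $\kappa(x,x')=\sum_ta_t(x)b_t(x')$. Using the constant coordinate, make every $a_t$ and $b_t$ homogeneous of degree $p$, so that they vanish at $0$. Store a token as $(v,x,0)\in\mathbb R^{1+2s}$. Let $W_Q$ send it to $(0,x,0)$ and let $W_K$ send it to $(0,0,x)$. The feature map $\phi(v,x,x')=(a_t(x)+b_t(x'))_t$ then gives the score $\kappa(x_i,x_j)$.

(b) Give the tokens with key $t\le s'$ the tag $e_t\in\mathbb R^{s'}$. Give all other tokens, including the query, the tag $0$. To replace coordinate $t$ by $f_t(x)$ for every $t\le s'$, apply (a) with
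$$\kappa(x,x')=\frac1g\sum_{t\le s'}\big(f_t(x)-x_t\big)\,\mathrm{tag}_t(x'),$$
and let $V$ copy the tag into the coordinates being replaced. Each tag $e_t$ occurs $g$ times, so coordinate $t$ receives exactly $f_t(x)-x_t$. □

**Proof of Proposition A.3.** Put $D=p^L$ and $\delta=\delta(D,N)\ge1$. We give one construction for small $D$ and one for large $D$. In both, the key code and the query code occupy separate blocks, and each block is zero on tokens of the other kind. The codes can be stored at a small scale, which the kernels undo, so the embedded tokens have constant norm. The last layer writes into a fresh coordinate, which the readout returns.

*Small degree.* Let $m=\lceil N^{1/D}\rceil$. Encode each key injectively as $D$ digits in $[m]$, each written as a one-hot vector. Divide the digits into $B=p^{L-1}$ blocks of $p$ digits. Let $\mu(k,q)$ count the blocks on which $k$ and $q$ agree. Agreement on one block is a product of $p$ inner products, so $\mu$ is homogeneous of degree $p$ in each code.

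If $L=1$, then $\mu(k,q)=\mathbf 1[k=q]$. One layer with kernel $\alpha\mu$, whose value map copies $v_j$, realizes the task. In particular, width $O(N)$ always suffices, with one layer of degree one. This settles $p=1$, where $\delta=N-1$. From now on $p\ge2$.

If $L\ge2$, the first layer uses the kernel $\mu$ between the key code of token $i$ and the query code of token $j$. Its value map copies the constant coordinate. Only $j=n+1$ contributes, so token $i$ receives $\mu(k_i,q)$. Since $\mu\in\{0,\dots,B\}$,
$$\mathbf 1[k_i=q]=\prod_{t=0}^{B-1}\frac{\mu(k_i,q)-t}{B-t}.$$
The next $L-2$ layers multiply these affine factors in groups of $p$, by Lemma A.2(b). This leaves $p$ factors. The last layer uses $\alpha$ times their product at token $j$ as its kernel, and $v_j$ as its value.

The width is $O(Dm)$. From $N\le\binom{\delta+D}{D}\le(e(\delta+D)/D)^D$ we get $Dm\le e(\delta+D)+D$. This is $O_p(\delta)$ whenever $D\le22p^8\delta$.

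*Large degree.* Suppose $D>22p^8\delta$. Let $a=p^b$ be the least power of $p$ with $a\ge2\delta$, so that $a<2p\delta$. Put $r=L-b-3$. Then
$$p^r=\frac{D}{ap^3}>\frac{D}{2p^4\delta}>1,\qquad p^{2r}>\frac{22}{4}\cdot\frac D\delta>\frac{2eD}{\delta}.$$
Hence $r\ge1$, and $N\le\binom{\delta+D}{\delta}\le(2eD/\delta)^\delta\le p^{ra}$. We can therefore encode each key injectively as a list $\zeta_1(k),\dots,\zeta_a(k)$ of $p^r$-th roots of unity. A complex number occupies two real coordinates. The layers are as follows.

1. One layer with constant kernel copies the query code to every token.
2. One layer sets $z_t=\zeta_t(k_i)\overline{\zeta_t(q)}$ and $y_t=1$, for all $t\le a$.
3. Each of $r$ layers applies the degree-$p$ map
$$(z_t,y_t)\leftarrow\Big(z_t^p,\ y_t\,\frac{1+z_t+\dots+z_t^{p-1}}p\Big).$$
Afterwards $y_t=p^{-r}\sum_{j=0}^{p^r-1}z^j$, where $z$ is the initial value of $z_t$. This equals $1$ if $z=1$ and $0$ otherwise.
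4. The next $b$ layers multiply the $y_t$ in groups of $p$, which gives $\mathbf 1[k_i=q]$.
5. One layer computes $\sum_j\alpha\mathbf 1[k_j=q]v_j$.

The depth is $r+b+3=L$, and the width is $O(a)=O_p(\delta)$.

Both constructions apply Lemma A.2(b) to $s'=O_p(\delta)$ coordinates, which requires $s'\le N$. If $s'>N$, the one-layer model of width $O(N)$ already meets the claimed bound. □

**Proof of Lemma A.4.** Let $\nu=n+1$, which bounds the number of positions. Setting some values leaves a subcube of inputs. Call a layer *$k$-simple* on a subcube if, at every position, its output takes at most $k$ different vectors and depends on at most $k$ unset values. This property passes to smaller subcubes. The embedding is $2$-simple.

*One layer.* Suppose that layer $\ell$ is $k$-simple, for an integer $k\ge2$. We show that setting at most $2\nu/k$ more values makes layer $\ell+1$ $k^{9H^2}$-simple.

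A *candidate* is a pair $(j,y)$, where $y$ is a possible output of layer $\ell$ at position $j$. It is *true* on an input if that output equals $y$. There are at most $\nu k$ candidates. A candidate that is true somewhere on the current subcube can be made true throughout by setting at most $k$ values.

For each candidate $(i,x)$ and each head, form a *list* that ranks all candidates $(j,y)$ by the score $\langle W_Qx,W_Ky\rangle$. Break ties by the order that position $i$ uses, and then arbitrarily. There are at most $\nu kH$ lists. The *winner* of a list on an input is its highest true candidate. When $(i,x)$ is true, this winner is what the head selects at position $i$.

Put $t=Hk^6$. Call a list *long* if it has more than $t$ different winners on the current subcube, and *short* otherwise. Each long list nominates its $t$ highest winners. If one of its nominees is made true throughout, all lower candidates stop winning and the list becomes short. Short lists stay short.

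Repeatedly make true a candidate with the most nominations, recomputing the nominations each time. While more than $\nu/k^2$ lists are long, that candidate is nominated by more than
$$\frac{(\nu/k^2)\,t}{\nu k}=Hk^3$$
lists. There are therefore at most $\nu kH/(Hk^3)=\nu/k^2$ such rounds. Every later round shortens at least one list, so at most $\nu/k^2$ further rounds occur. In total we set at most $2\nu/k$ values.

Now every list is short. The new vector at a position is determined by its old vector and by $H$ winners, so it has at most $kt^H$ possibilities. The winner of a list is determined by which of its at most $t$ possible winners are true. A position has at most $kH$ lists, so its new vector depends on at most $k+k^2Ht$ values. Since $H\le k^{H-1}$, these two counts are at most $k^{1+H(H+5)}$ and $k^{2H+7}$. Both are at most $k^{9H^2}$.

*All layers.* If $\nu^\theta<2$, the claimed bound exceeds $n$ and there is nothing to prove. Otherwise put $k_0=\lfloor\nu^\theta\rfloor$ and $k_{\ell+1}=k_\ell^{9H^2}$. Then $k_L\le\sqrt\nu$ and $\sum_\ell1/k_\ell\le2/k_0\le4\nu^{-\theta}$. Apply the step above to each layer, and then set the at most $k_L$ values on which the last position depends. The total is at most $8\nu^{1-\theta}+\sqrt\nu\le9\nu^{1-\theta}$. □

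**Proof of Lemma A.5.** Call a number *bad* if it lies outside $I$. The circuit works in stages. A stage receives $m$ numbers, where $m$ is a power of two, of which at most $b=m2^{-r}$ are bad. Initially $r=120$. If $b<1$, no number is bad and we output the first. Otherwise the stage has two steps.

*Expansion.* Choose $M=m2^r$ independent uniform triples from $[m]^3$. For a fixed set of $b$ indices, a triple has at least two entries in the set with probability at most $3\cdot2^{-2r}$. The expected number of such triples is at most $3b$. The probability that there are at least $2rb$ of them is at most
$$\Big(\frac{3eb}{2rb}\Big)^{2rb}\le2^{-2rb}.$$
There are at most $(e2^r)^b<2^{2rb}$ sets of size $b$. So some choice of triples has fewer than $2rb$ such triples for every set. Fix this choice and compute the median of each triple. A median is bad only if two of its entries are bad, so fewer than $2rb$ medians are bad.

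*Compression.* Put $s=2^{\lceil2r/3\rceil}$. Since $M\ge2^{2r}\ge s^2$, we can arrange the medians in $m'=M/s^2$ arrays of size $s\times s$. From each array, output the maximum of the row minima. If this output is above $I$, an entire row is bad. If it is below $I$, every row has a bad entry. Either way the array contains at least $s$ bad medians. The fraction of bad outputs is therefore at most
$$\frac{2rb/s}{M/s^2}=2rs\,2^{-2r}\le4r\,2^{-4r/3}\le2^{-r'},\qquad r'=\lceil5r/4\rceil .$$
The last step uses $8r\le2^{r/12}$, which holds for $r\ge120$. The next stage starts from $(m',r')$.

*Size and depth.* The next value of $M$ is $m'2^{r'}\le M2^{1-r/12}\le M/2$. A median is the maximum of three pairwise minima, so a stage has depth $4$ and at most $11M$ wires. Summing over the stages gives the wire bound. The parameter $r$ grows by a factor of at least $5/4$ per stage, while $2^r$ never exceeds the initial $M$. This gives the depth bound. □

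**Proof of Proposition A.6.** Give position $j$ the address $a(j)=(\cos(2\pi j/n),\sin(2\pi j/n))$. Distinct addresses have inner product at most $1-\gamma$, where $\gamma=1-\cos(2\pi/n)\in(0,1]$.

Suppose that the embedding of each position $i$ also stores $a(\pi(i))$, for some map $\pi$. The score $\langle a(\pi(i)),a(j)\rangle$ then makes $i$ attend to $\pi(i)$. We call such a layer a *fetch*. With $\pi$ the identity, a fetch can clear or overwrite a register through the residual connection. We use two working registers $y$ and $z$, with $y_j=v_j$ initially.

*Mixing.* Friedman (2008) proves the following for every fixed even degree $\Delta\ge4$ and every $\xi>0$. With probability tending to one, the graph formed from $\Delta/2$ random permutations of $[n]$ and their inverses has all nontrivial eigenvalues of magnitude at most $2\sqrt{\Delta-1}+\xi$. Take $\Delta=16$ and note that $2\sqrt{15}<8$. For large $n$, we obtain $16$ permutation matrices whose average $G$ contracts vectors of mean zero by a factor of at least $2$.

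Store the $16$ corresponding addresses at each position. The update $y\leftarrow Gy$ takes $18$ layers: clear $z$, add one sixteenth of each neighbor's $y$ to $z$, and overwrite $y$ by $z$. Perform $\tau=123+\lceil\log_2(1/\epsilon)\rceil$ updates. With $\bar v$ the mean of the values, we then have
$$\sum_j(y_j-\bar v)^2\le4^{-\tau}n .$$
So at most $2^{-246}n$ of the $y_j$ lie outside $I=[\bar v-\epsilon,\bar v+\epsilon]$. All of them lie in $[-1,1]$.

*Removing the outliers.* Let $m$ be the largest power of two with $2^{125}m\le n$. Then $m>2^{-126}n$, so $y_1,\dots,y_m$ satisfy the hypothesis of Lemma A.5. Take the circuit of that lemma, and make each input node a max gate with a single wire from itself. There are at most $n$ wires, and hence at most $n$ nodes. Number the wires within $[n]$, and separately number the nodes within $[n]$, with the inputs first.

Position $j$ represents both node $j$ and wire $j$. It stores the addresses of the source and the sink of that wire. It also stores a sign $\sigma_j$, equal to $-1$ if node $j$ is a min gate and $1$ otherwise. If there is no wire $j$, the sink address is the zero vector and the source is arbitrary. One round of the simulation has four layers:

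1. Clear $z$.
2. Fetch into $z_j$ the register $y$ at the source of wire $j$.
3. Clear $y$.
4. Let position $i$ attend with score $\langle a(i),a(\mathrm{sink}(j))\rangle+\frac\gamma3\sigma_iz_j$, and add the selected $z_j$ to $y_i$.

The last score is bilinear in the two tokens. Both registers stay in $[-1,1]$, since they are only cleared or copied. Wires into node $i$ therefore score at least $1-\gamma/3$, and all other positions score at most $1-2\gamma/3$. So node $i$ receives the maximum or the minimum of its incoming wires, as required. Tied wires carry equal numbers, so the tie rule is irrelevant.

The inputs keep their values in every round. After $O(\log\log n)$ rounds, the output node therefore holds a number in $I$. One more fetch brings it to a fresh register at the last position. Each token stores a constant number of bounded coordinates, and all matrices have bounded norm. □

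**Proof of Lemma A.7.** Fix $K$. The matrices $R_t$ and $E_t$ do not depend on $v$. By induction on layers and positions, every state at a position $t\le n$ is an affine function of $v$ that does not involve $q$. The output depends on $v$ only through the $L$ states at position $n$. Let $U$ be the kernel of their joint linear part, which has codimension at most $Ld_h$.

For a linear SSM, the linear parts of all states and layer inputs, including those at position $n+1$, are independent of $K$ and $q$. So $U$ is independent of $K$. We may instead use the kernel of the linear part of the readout's input, which has codimension at most $d+d_h$. □

**Proof of Lemma A.8.** Fix $K$. The subspace on which all $N$ group sums vanish is flat and has codimension $N$. A subspace of smaller codimension contains a nonzero $v$ that is constant on each group. Scale it so that $\|v\|_\infty=1$. For some query, the targets at $v$ and $-v$ differ by $2\alpha g\ge2>2\epsilon$. Hence $\mathrm{QRank}_\epsilon=N$.

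Now let $N\ge2$, so that $g\le n/2$, and let $U$ have codimension at most $n/4$. A vertex $v$ of the polytope $U\cap[-1,1]^n$ has at least $\dim U\ge3n/4$ coordinates equal to $\pm1$. After a change of sign, at least $3n/8\ge3g/4$ coordinates equal $1$. In the content version, we may give key $q$ to the $g$ largest coordinates. Their mean is at least $1/2$, so the targets at $v$ and $-v$ differ by at least $\alpha g\ge1>2\epsilon$. Thus $U$ is not flat for this pair $(K,q)$.

In the positional version, take $q=1$, and let $v$ be $1$ on the first group and $-1$ elsewhere. Exchanging the first two groups changes the target by at least $2$. □

**Proof of Lemma A.9.** (a) Choose an injection $\psi:[N]\to\{\pm1\}^s$ with $1\le s=O(\log n)$. Let $\psi_j$ be the code of the key or query at position $j$. Let $f_j$ be $1$ at the query and $0$ elsewhere.

We first treat the rows other than hard attention. The first layer has scores
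$$\beta\big(\langle\psi_i,\psi_j\rangle-s-2f_if_j\big)$$
and copies values into an accumulator. At the query, the matching positions score $0$ and all others score at most $-2\beta$. For sigmoid attention, subtract $\ln(2g-1)$ from every score and double the value map. Each match then contributes exactly $v_j/g$. In every row, the accumulator at the query is within $O(ne^{-2\beta})$ of the mean of the requested group.

Next apply $J=\lceil\log_2(\alpha g)\rceil$ layers with scores $\beta(2f_if_j-1)$, each adding the attended accumulators to the current one. The query gives itself weight $1-O(ne^{-\beta})$ and gives the other positions total weight $O(ne^{-\beta})$. If $e^\beta\ge n+1$, the weights at every position sum to at most $2$. All accumulators are then bounded by $2(n+1)3^J=n^{O(1)}$. So each layer doubles the accumulator at the query, up to an additive error $n^{O(1)}e^{-\beta}$.

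The readout multiplies by $\alpha g/2^J\le1$. Since $2^J\le2n$, the total error is $n^{O(1)}e^{-\beta}$, and some $\beta=O(\log(n/\epsilon))$ suffices. The scores are obtained with bounded matrices by storing $\sqrt\beta\,\psi_j$, $\sqrt\beta f_j$, $\sqrt{\beta s}$ and $\sqrt{\ln(2g-1)}$. The tokens then have norm $O(\log(n/\epsilon))$. The argument also holds under the causal mask, because the query is last. For the content version, or for $N=1$, the embedding does not use positions.

For hard attention with $g=1$, the first layer above is already exact. For $g>1$, give positions $j\le n$ the addresses $a(j)$ used in the proof of Proposition A.6, and give the query the zero address. Keep $\psi(q)$ in a block of its own. Let position $i\le n$ give each $j\le n$ the score $\langle a(i),a(j)\rangle$, and give the query the score $s-\langle\psi(k_i),\psi(q)\rangle$. These scores form one bilinear form, which we scale down to have bounded norm.

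Position $i$ selects itself if $k_i=q$. Otherwise it selects the query, whose score is at least $2$. Copying the selected value thus gives $\mathbf 1[k_i=q]v_i$. The query selects itself and copies $0$.

Sum these numbers along a binary tree with $O(\log n)$ fetches, using a second set of addresses for all $n+1$ positions. A position with nothing to add fetches from the query, whose register stays $0$. Finally the query fetches from the root, and the readout multiplies by $\alpha$. In all cases, the width and the depth are $O(\log n)$.

(b) Assign to each key its own pair of a layer and a state coordinate. At a position $t\le n$, every layer has $R_t=I$, and the layer assigned to $k_t$ adds $\alpha v_t$ to the assigned coordinate. At the query all input maps are zero. There the layer assigned to $q$ moves the assigned coordinate to the first place, and the other layers have $R_{n+1}=0$. Every layer adds its first state coordinate to an output coordinate of the token. At the query these contributions sum to the target.

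(c) For the positional version, or for $N=1$, let $R$ be the cyclic shift on $\mathbb R^N$, and let $E$ add $\alpha v_t$ to the first coordinate. The final state lists the $N$ possible targets $s_1,\dots,s_N$ in a fixed order. Embed the query as a one-hot vector. Define
$$\chi(s,b)=\mathrm{relu}(s-b)-\mathrm{relu}(-s-b),$$
which equals $s$ when $b=0$ and equals $0$ when $b\ge|s|$. The readout $\sum_k\chi(s_k,\,n\mathbf 1[k\ne q])$ has width $O(N)$ and returns the target.

For the content version, use a shift register that holds every pair $(v_j,k_j/N)$. Take $d=\Theta(n)$, and use the readout $\alpha\sum_j\chi(v_j,|k_j-q|)$. One more state coordinate counts the positions, so this readout obeys the norm convention. □

**Proof of Theorem 1.1.** *(i).* If the output of a realizing model is constant on a set of inputs, the target varies by at most $2\epsilon$ there. Applied to the subspaces of Lemmas A.1 and A.7, this gives the two rank gates. Applied to the subcube of Lemma A.4, it gives the Fix gate. Applied to the pairs $\{x,\pi x\}$, on which a NoPE model has equal outputs, it gives the Sym gate.

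A normalized layer multiplies the largest token norm by at most $1+Hc^2$. The output of a normalized model therefore has magnitude at most $\Gamma$, which gives the Bound gate. Entries $\infty$ and $\{e\}$ clear their gates trivially. The setting of the realizing model lies within the budgets, so each inequality passes to the profile.

*(ii).* For $\mathrm{Avg}_n$ and $\mathrm{Count}_n$ we use the constructions of the source paper (Theorem 4.2(ii) and Table 2 there). They realize both tasks on each of our rows, at our tolerance, at cost $O(\log^3n)$. On the polynomial and recurrent rows they are exact, with depth $1$ and constant cost. This suffices because $C\ge1$.

Now let $T$ be a keyed sum. We read its profile from Lemma A.8.

- *Polynomial row.* If $N=1$, one layer with constant kernel $\alpha$ suffices. Otherwise the QRank gate gives a width $d$ and a depth $L'\le L$ with $L'd^2\le C$ and $\binom{d-1+p^{L'}}{p^{L'}}\ge N$. So $\delta(p^{L'},N)<d$, and Proposition A.3 gives depth at most $L'$ and cost $O_p(C)$.
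- *Selective SSM.* The QRank gate gives a setting within the budgets that has $L'd_h\ge N$. Lemma A.9(b) then has cost $O(L'd_h^2)=O(C)$.
- *Linear SSM.* The QRank gate gives $d+d_h\ge N$, so $C\ge N^2/2$. For the content version with $N\ge2$, the ORank gate likewise gives $C\ge n^2/32$. In each case Lemma A.9(c) has cost $O(C)$ and depth $1$.
- *Other rows.* For NoPE, the Sym gate excludes the positional version with $N\ge2$. Lemma A.9(a) covers every remaining case, with depth $1$ on recall and indexing.

*(iii).* By (i), all gates clear for $A_1$. By (ii), some gate fails for $A_2$. On recall and indexing, (ii) respects the depth budget, so the same argument applies under that budget. □

**Proof of Corollary B.1.** Theorem 1.1(i) and Lemma A.8 give $\binom{d-1+p^L}{p^L}\ge N$, which is the lower bound on the width. Proposition A.3 is the upper bound. At fixed $D$ we have $\delta(D,N)=\Theta(N^{1/D})$. For $p=1$ we have $\delta=N-1$ at every depth, so the least cost is $\Theta(N^2)$.

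For $p\ge2$, the depth $L=\lceil\log_pN\rceil$ gives $\delta=1$ and cost $O_p(\log N)$. Conversely,
$$N\le\binom{d-1+p^L}{p^L}\le(p^L+1)^{d-1}\le(2p)^{Ld},$$
so every realization has $Ld^2\ge\log N/\log(2p)$. □

**Proof of Corollary B.2.** If $f$ values are unset, the mean varies by $2f/n$. Hence $\mathrm{Fix}_\epsilon(\mathrm{Avg}_n)\ge(1-\epsilon)n\ge(n+1)/4$. Lemma A.4 then forces $(n+1)^\theta\le36$, which gives
$$L\log_2(3H)\ge\tfrac12\log_2\log_2n-O(1).$$
At $H=1$ this is the depth bound. In general, the cost is at least $LH^2\ge\frac12L\log_2(3H)$. Proposition A.6 matches both bounds. □

**Proof of Corollary B.3.** For the selective row, Lemmas A.7 and A.8 give $Ld_h\ge N$, so the cost is at least $N$. Lemma A.9(b) with $L=N$ and $d_h=1$ matches this. For the linear row, the same two lemmas give $d+d_h\ge N$, and $d+d_h>n/4$ on the content version. Lemma A.9(c) matches both. □

**Proof of Corollary 4.1.** At budget $C$, the source paper's kernel rank is $\binom{\lfloor\sqrt C\rfloor+p}{p}$. For $p\ge2$ and $C=O(\log N)$, this is eventually less than the rank $N$ of recall, yet Corollary B.1 gives a realization.

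Its piecewise degree for hard attention is at most $(H+1)^L\le2^C$. At $C=O(\log\log n)$, this is eventually less than the piecewise degree $n$ of averaging, yet Corollary B.2 gives a realization at fixed error.

Its state dimension is at most $\sqrt C$. At $C=O(N)$, this is eventually less than $N$, yet Corollary B.3 gives a realization of recall. □

**Proof of Proposition B.4.** Consider inputs of length $2n$. Position $2j-1$ carries $v_j\in[-1,1]$, and position $2j$ carries a bit $b_j$. Exactly one bit is $1$, and the target is the value just before it.

One selective recurrence with state $(h_1,h_2)$ solves this exactly, with a split embedding and at constant cost. At a value it overwrites $h_1$ by that value. At a bit $b$ it adds $bh_1$ to $h_2$.

One linear recurrence has final state $F(v)+G(b)$. The map $F$ is continuous, because the source paper requires analytic embeddings. Suppose $d_h<n$. The Borsuk–Ulam theorem says that a continuous map from the $(n-1)$-sphere to $\mathbb R^{n-1}$ agrees on some antipodal pair. Applied to the boundary of the cube, it gives $v$ with $\|v\|_\infty=1$ and $F(v)=F(-v)$. Set $b_j=1$ at an index with $|v_j|=1$. The inputs with values $v$ and $-v$ have the same final state and the same last token, but their targets differ by $2$. So $d_h\ge n$, and the cost is at least $n^2$.

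The two rows have the same mask and identical entries in Table 1 of the source paper. None of its invariants can witness this gap. □

## D SCOPE, ATTRIBUTION AND DISCUSSION

**Remark D.1 (Ties).** The source paper permits any tie rule that depends on the tied set and the query position. Such a rule can count the tied set and report the count through the position it selects. We use a fixed order, which includes the usual leftmost and rightmost rules. Only Lemma A.4 and the lower bounds drawn from it need this convention. Under arbitrary rules, Theorem 1.1 holds with the Fix entry replaced by $\infty$, and Proposition A.6 is unchanged.

**Remark D.2 (Without the split embedding).** The cost $\Theta(\log N)$ for $p\ge2$ does not depend on the split. Allow any continuous embedding and any query and key matrices, and put $D'=(p+1)p^{L-1}$. Take two recall inputs with the same query on which $\sum_{j\le n}f(x_j^{(0)})$ agrees for every polynomial $f$ of degree at most $D'$.

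As in Lemma A.1, both runs satisfy $x_j^{(\ell)}=F_\ell(x_j^{(0)})$ for a common map $F_\ell$ of degree at most $p^\ell$. Indeed, the summands of each matrix $M$ in the next layer have degree at most $(p+1)p^\ell\le D'$, so $M$ is the same in both runs. The outputs therefore agree. The Borsuk–Ulam argument above then forces $N\le\binom{d+D'}{D'}\le(D'+1)^d$, so the cost is still $\Omega_p(\log N)$.

**Remark D.3 (What is inherited and what is not claimed).** The framework, the Bound and Sym arguments, and the depth-one case of Corollary B.1 come from the source paper. So do the bound $Ld_h\ge N$ and the cost $O(N)$ for selective stacks on recall (Remark D.17 there). At zero error, its depth bound $\log_2n$ for hard attention remains stronger than Lemma A.4.

Theorem 1.1 concerns the rows for which the source paper proves sufficiency, so it omits sliding windows. The gates Fix and Bound act below the polylogarithmic resolution of parts (ii) and (iii), as piecewise degree and boundedness do there. The cost measure does not charge for feature-map coefficients, and the constants in Proposition A.6 are far from practical. Soundness holds for every task of Section 2.3, but we claim sufficiency only for the tasks in part (ii).
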